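# The Exact Worst-Case Number of Chebyshev Coefficients for Data-Driven Cooperative Output Regulation of Controllable Linear Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how many Chebyshev coefficients of one noise-free experiment are needed for exact cooperative output regulation by state feedback and a distributed observer. Existing designs either neglect the tail of the series or treat it as noise. Here the size of the tail is shown to be irrelevant. Consider followers with $n\ge2$ states and $m$ inputs. Let the recorded exosignal have $\rho$ independent components and satisfy a nondegeneracy condition, which is automatic when the exosystem has real eigenvalues. Some input makes the first $L$ coefficients informative for every controllable follower with solvable regulator equations, from every initial state, if and only if
$$L\ge (m+2)(n+1)+\rho-(n\bmod 2).$$
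An explicit polynomial input attains this number, and no bound on the follower's eigenvalues is needed. The result rests on a fundamental lemma for finitely many coefficients, together with a converse for even $n$. It also holds for the Legendre basis and for all Gegenbauer bases with nonnegative parameter.

**Index Terms**—Data-driven control, cooperative output regulation, orthogonal polynomial basis, fundamental lemma, universal input.

## I. INTRODUCTION

Cooperative output regulation asks a group of agents to track references and reject disturbances produced by an exosystem that only some of them can observe. A standard solution combines a distributed observer with local feedback and feedforward gains [1]. When the agents' models are unknown, the gains have to be computed from data. For discrete-time systems, this can be done through the fundamental lemma [2], [3] or through data informativity [4], [5].

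For continuous-time systems, Rapisarda, van Waarde and Camlibel [6] proposed to use the coefficients of a trajectory in an orthogonal polynomial basis (OPB). Ren, Hao, Sun, Wang and Chen [7] applied this idea to cooperative output regulation over an unknown network. They obtain exact regulation when the truncation residual is zero, and a bounded tracking error otherwise. The number of coefficients that makes the residual small depends on how fast the unknown agent is. This raises a question: *is there a fixed number of coefficients that gives exact regulation for all agents of a given order, and what is the smallest such number?*

The known results do not answer it. In discrete time, Shakouri, van Waarde and Camlibel [8] proved that the inputs that work for all controllable systems, called universal inputs, are exactly the persistently exciting ones of sufficient order. The continuous-time results in [9]–[12] use whole trajectories or infinite expansions, and truncation is treated in [10] by approximation bounds. Finitely many weighted integrals give exact equations [13], [14], but they may lose information, as pointed out in [12]. The rank guarantees for finitely many samples in [15], [16] assume a sampling period that is not pathological for the unknown eigenvalues, and [17] uses derivatives of the measured signals.

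This paper answers the question for smooth, noise-free input-state-error data. It makes three contributions:

- A fundamental lemma is proved for truncated OPB data. Under one finite rank condition on the input and the exosignal, truncation creates no spurious linear relation between state and input, for any system of order $n$. In contrast with [15], [16], no eigenvalues are excluded. For even $n$, under a rank condition on the exosignal alone, the condition is also necessary for universality.
- For $n\ge2$ and a nondegenerate exosignal, the smallest number of coefficients that admits a universal input is found exactly. With fewer coefficients, infinitely many controllable systems give identical data, even if the input is known as a function.
- The same number is shown to be the worst-case threshold for exact regulation of controllable followers with solvable regulator equations, using the controller of [1], [7]. For these followers, the tracking error that [7] attributes to truncation is removed.

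Section II collects the tools, and Section III states the problems. Section IV contains the main results. Closed-form examples are given in Section V, and conclusions in Section VI.

## II. PRELIMINARIES

### A. Notation

The spectrum of $A$ is $\sigma(A)$, and $\mathrm{col}(\cdot)$ stacks its arguments vertically. A *signal* is a $C^\infty$ function on $[-1,1]$, and $\partial=d/dt$. Any other experiment interval can be rescaled to $[-1,1]$. Systems and their trajectories are real, while auxiliary signals may be complex.

### B. Graph Theory

Node $0$ is the leader and nodes $1,\dots,N$ are the followers. The weight $a_{ij}\ge0$ is positive when node $i$ receives information from node $j$. The Laplacian is $\mathcal L$, and $H$ is obtained from it by deleting the leader's row and column.

### C. Orthogonal Polynomial Basis

Fix $\nu\ge0$ and $w(t)=(1-t^2)^{\nu-1/2}$. Let $P_k$ be the orthogonal polynomials for $w$, normalized by $P_k(1)=1$. The cases $\nu=0$ and $\nu=1/2$ give the Chebyshev and Legendre polynomials. The coefficients of a signal $f$ are
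$$\tilde f_k=\int_{-1}^1 fP_kw\,dt .$$
They differ from the expansion coefficients used in [7] by known positive factors.

The following facts are classical [18]. The basis is complete, $|P_k|\le1$ on $[-1,1]$, and the coefficients of a signal decay faster than any power of $k$. For $k\ge1$ and certain constants $c_k>0$,
$$\partial\big[(P_{k-1}-P_{k+1})w\big]=-2(k+\nu)P_kw,\qquad P_kw=(-1)^kc_k\,\partial^k\big[(1-t^2)^kw\big].\tag{1}$$
If $\dot g=f$, integration by parts gives Clenshaw's relation [19]:
$$\tilde g_k=(\Delta\tilde f)_k:=\frac{\tilde f_{k-1}-\tilde f_{k+1}}{2(k+\nu)},\qquad k\ge1.\tag{2}$$

Suppose that the coefficients with $0\le k<L$ are recorded, where $L\ge3$. They determine the array
$$\Omega_j(f)=\big[(\Delta^j\tilde f)_j\ \ \cdots\ \ (\Delta^j\tilde f)_{L-1-j}\big],\qquad 2j\le L.\tag{3}$$
Its $L-2j$ columns are the coefficients $j,\dots,L-1-j$ of any $j$-fold primitive of $f$.

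Let $\mathcal Z_r$ be the space of scalar signals $g$ with $\tilde g_k=0$ for all $k<r$. A $j$-fold primitive is unique up to a polynomial of degree less than $j$. Hence
$$\Omega_j(f)=0\iff f=\partial^jg\ \text{ for some } g\in\mathcal Z_{L-j},\tag{4}$$
and this $g$ is unique.

Let $\mathcal If$ be the primitive of $f$ that lies in $\mathcal Z_1$. For a monic polynomial $a(s)=\prod_{l=1}^n(s-\lambda_l)$, put
$$Q_a=\prod_{l=1}^n(1-\lambda_l\mathcal I),\qquad\text{so that}\qquad \partial^nQ_a=a(\partial).$$
Let $\psi_k(s)$ be the $k$-th coefficient of $e^{-st}$. By (1) and (2), for $k\ge1$,
$$2(k+\nu)\psi_k=s(\psi_{k+1}-\psi_{k-1}),\qquad \psi_k(s)=c_k(-s)^k\int_{-1}^1e^{-st}(1-t^2)^kw\,dt.\tag{5}$$
For $g\in\mathcal Z_1$, define
$$G_g(s)=\sum_{k\ge1}(k+\nu)\,\tilde g_k\,\psi_k(s).$$

The next lemma shows that the zeros of $G_g$ are the poles that can be hidden in the tail of the series. For $g=P_r$, it reflects the classical link between tridiagonal matrices and zeros of Bessel functions [20].

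**Lemma 1.** *Let $r\ge1$, $g\in\mathcal Z_r$, and let $a$ be monic of degree $n$.*

*(a) The function $G_g(s)/s^r$ is entire and has infinitely many zeros. It vanishes identically only if $g=0$.*

*(b) The operator $Q_a$ maps $\mathcal Z_{r+n}$ injectively into $\mathcal Z_r$, and $s^nG_{Q_ah}(s)=a(s)G_h(s)$ for $h\in\mathcal Z_{r+n}$.*

*(c) If the roots of $a$ are distinct nonzero zeros of $G_g$, then $g=Q_ah$ for some $h\in\mathcal Z_{r+n}$. If $a$ and $g$ are real, so is $h$.*

*Proof.* (a) Let $g\ne0$. The function $\gamma=\sum_k(k+\nu)\tilde g_kP_k$ is continuous, nonzero, and orthogonal to all polynomials of degree less than $r$. Moreover,
$$G_g(s)=\int_{-1}^1 e^{-st}\gamma w\,dt .$$
Thus $G_g$ is a nonzero entire function of exponential type, with a zero of order at least $r$ at the origin. By the Riemann–Lebesgue lemma, it tends to zero in both directions along the imaginary axis. If it had finitely many zeros, Hadamard's theorem would make it a polynomial times an exponential. No nonzero function of that form has this decay.

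(b) By (2), $\mathcal I$ maps $\mathcal Z_{r+1}$ into $\mathcal Z_r$. For $h\in\mathcal Z_2$, Equations (2) and (5) give
$$G_{\mathcal Ih}=\tfrac12\sum_{k\ge1}(\tilde h_{k-1}-\tilde h_{k+1})\psi_k=\tfrac12\sum_{k\ge2}\tilde h_k(\psi_{k+1}-\psi_{k-1})=G_h/s .$$
Applying this to each factor of $Q_a$ proves the identity. Injectivity then follows from (a).

(c) Let $\lambda$ be a root of $a$, and let $h$ be any solution of $\dot h-\lambda h=\dot g$. By (2),
$$2(k+\nu)(\tilde h_k-\tilde g_k)=\lambda(\tilde h_{k-1}-\tilde h_{k+1}),\qquad k\ge1.\tag{6}$$
Put $\tau_k=\tilde h_k\psi_{k-1}(\lambda)+\tilde h_{k-1}\psi_k(\lambda)$. Equations (5) and (6) give
$$2(k+\nu)\tilde g_k\psi_k(\lambda)=\lambda(\tau_{k+1}-\tau_k).$$
Since $\tau_k\to0$, summation yields $0=2G_g(\lambda)=-\lambda\tau_1$.

The first two coefficients of $e^{\lambda t}$ are $(\psi_0(\lambda),-\psi_1(\lambda))$. They are not both zero, since (5) would then make all coefficients of $e^{-\lambda t}$ vanish. As $\tau_1=0$, the pair $(\tilde h_0,\tilde h_1)$ is proportional to them. Subtracting a multiple of $e^{\lambda t}$ from $h$ therefore gives $\tilde h_0=\tilde h_1=0$.

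Now (6) for $k=1,\dots,r-1$ gives $h\in\mathcal Z_{r+1}$. The signal $h-\lambda\mathcal Ih-g$ is a constant in $\mathcal Z_1$, so it is zero. By (b), $G_h=sG_g/(s-\lambda)$ vanishes at the other roots of $a$, and induction on $n$ gives the required signal. It is real for real $a$ and $g$, because $Q_a$ is injective. ∎

## III. PROBLEM FORMULATION

As in [7], the exosystem is $\dot v=Sv$, and each follower has the form
$$\dot x=Ax+Bu+Ev,\qquad e=Cx+Du+Fv,\tag{7}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $e\in\mathbb R^p$. The matrices $S,E,F$ are available for controller design, whereas $A,B,C,D$ are unknown. The followers may differ, and the index $i$ is omitted when only one is discussed.

A follower is called *admissible* if $(A,B)$ is controllable and the regulator equations
$$\Pi S=A\Pi+B\Gamma+E,\qquad 0=C\Pi+D\Gamma+F\tag{8}$$
have a solution.

Fix the exosignal $v$ that acts during the experiment. Let $\mathcal S$ be the space of functions spanned by its components, let $\rho=\dim\mathcal S$, and let $\bar v$ be a column of $\rho$ components that form a basis. The space $\mathcal S$ is invariant under $\partial$. The characteristic polynomial $\chi$ of $\partial$ on $\mathcal S$ has degree $\rho$, and its roots lie in $\sigma(S)$.

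*Assumption 1.* Every eigenvalue of $S$ has nonnegative real part.

*Assumption 2.* Every follower is reachable from the leader, and the nonzero entries of $\mathcal L$ have moduli in a known interval $[\varepsilon_1,\varepsilon_2]$ with $\varepsilon_1>0$.

*Assumption 3.* The $\rho\times\rho$ matrix with columns $(\Delta^{n+1}\tilde{\bar v})_k$, $k=n+1,\dots,n+\rho$, is nonsingular.

*Remark 1.* Assumptions 1 and 2 are taken from [7]. Assumption 3 does not involve the unknown matrices and can be checked from the data. It says that $\mathcal Z_{n+1+\rho}$ contains no nonzero solution of $\partial^{n+1}\chi(\partial)g=0$. This holds whenever $\sigma(S)$ is real. In that case a nonzero real solution has at most $n+\rho$ zeros, whereas a nonzero real member of $\mathcal Z_{n+1+\rho}$ changes sign at least $n+\rho+1$ times.

The distributed controller is
$$u_i=K_{1i}x_i+K_{2i}\eta_i,\qquad \dot\eta_i=S\eta_i+\mu\sum_{j=0}^Na_{ij}(\eta_j-\eta_i),\qquad \eta_0=v.\tag{9}$$
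By [7, Theorem 3], under Assumptions 1 and 2, the matrix $I\otimes S-\mu H\otimes I$ is Hurwitz whenever
$$\mu>\frac{N(2\varepsilon_2)^{N-1}}{\varepsilon_1^N}\max_{s\in\sigma(S)}\mathrm{Re}\,s.\tag{10}$$
It remains to find the local gains from data.

The data are the matrices $X,U,\Im,V$ of the first $L$ coefficients of $x,u,e,v$. From them, form
$$\hat X=\Omega_1(x),\quad \hat U=\Omega_1(u),\quad \hat\Im=\Omega_1(e),\quad \hat V=\Omega_1(v),\quad X^\circ=[\tilde x_1\ \cdots\ \tilde x_{L-2}].$$
Let $\Sigma$ be the set of all $(A,B,C,D)$ for which (7), driven by $v$, has a trajectory with the data $(X,U,\Im)$. The following definitions adapt those of [5] and [8].

**Definition 1.** The data are *informative for output regulation* if there are $K_1,K_2$ with the following property. For every system in $\Sigma$, the matrix $A+BK_1$ is Hurwitz, and $u=K_1x+K_2v$ gives $e(t)\to0$ for all initial values of $x$ and $v$.

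This property is necessary for cooperative regulation of all consistent followers by (9), because $\eta_i\equiv v$ solves the observer equations.

**Definition 2.** An input signal $u$ is *universal* for $(n,L)$ if
$$\mathrm{rank}\ \mathrm{col}(\hat X,\hat U)=n+m\tag{11}$$
for every controllable $(A,B)$ of order $n$, every $E$, and every initial state.

**Problem 1.** *Find a finite test for the universality of an input.*

**Problem 2.** *Given $n$, $m$ and $v$, find the smallest $L$ for which one input yields informative data for all admissible followers $(A,B,C,D,E,F)$, with any number of outputs, and all initial states.*

## IV. MAIN RESULT

The first subsection describes the set $\Sigma$. The second treats Problem 1, and the last two solve Problem 2.

### A. Systems consistent with truncated data

The following theorem gives exact equations for the truncated data and shows that, for controllable systems, there are no further constraints.

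**Theorem 1.** *Every system in $\Sigma$ satisfies*
$$X^\circ=A\hat X+B\hat U+E\hat V,\qquad \Im=CX+DU+FV.\tag{12}$$
*Conversely, every solution of (12) with $(A,B)$ controllable belongs to $\Sigma$.*

*Proof.* By (2), $\Omega_1(\dot x)=X^\circ$, which gives (12).

For the converse, subtract the data of one particular trajectory of $(A,B)$ driven by $v$. It then suffices to show that every $(X,U)$ with $X^\circ=A\hat X+B\hat U$ is the truncation of a solution of $\dot x=Ax+Bu$. By finite-dimensional duality, it is enough to check that every linear functional vanishing on these truncations also vanishes on $(X,U)$.

Such a functional has the form
$$\ell=\int_{-1}^1(\ell_x^Tx+\ell_u^Tu)w\,dt,$$
where $\ell_x,\ell_u$ are polynomial vectors of degree less than $L$. Let $\varphi$ solve $\dot\varphi+A^T\varphi=-\ell_xw$ with $\varphi(1)=0$. On solutions of $\dot x=Ax+Bu$,
$$0=\ell=\varphi(-1)^Tx(-1)+\int_{-1}^1(B^T\varphi+\ell_uw)^Tu\,dt .$$
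Hence $\varphi(-1)=0$ and $B^T\varphi=-\ell_uw$.

Consider the functions $Rw$, where $R$ is rational, has finite poles only at $\pm1$, and is $O(t^{L-1})$ at infinity. They form a space closed under differentiation. The identity
$$B^T(A^T)^{j+1}\varphi=-\partial\big[B^T(A^T)^j\varphi\big]-B^T(A^T)^j\ell_xw$$
shows by induction that every $B^T(A^T)^j\varphi$ has entries in this space. By controllability, $\varphi=Rw$ for a vector $R$ of such rational functions.

Since $\varphi(\pm1)=0$, variation of constants gives $\varphi=O((1-t^2)w)$ at both endpoints. So $R$ is a polynomial of degree less than $L$ that vanishes at $\pm1$, and
$$R=\sum_{k=1}^{L-2}R_k(P_{k-1}-P_{k+1})$$
for some vectors $R_k$. For arbitrary signals $x$ and $u$, it follows that
$$\ell=\int_{-1}^1\varphi^T(\dot x-Ax-Bu)\,dt=\sum_{k=1}^{L-2}2(k+\nu)R_k^T\,(X^\circ-A\hat X-B\hat U)_k .$$
This vanishes whenever $X^\circ=A\hat X+B\hat U$. ∎

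*Remark 2.* Equation (12) is an instance of the modulating function method [13]. It is obtained from the data equation of [7] by applying $\Delta$ to the rows, which annihilates the truncation residual $W$ of that paper. In particular, $W$ has rank at most two. The difficulty lies in deciding when the remaining $L-2$ equations are enough.

### B. Universal inputs

For $L\ge2j+2$, define the excitation matrix
$$\Phi_j=\Omega_{j+1}\big(\mathrm{col}(u,\dot u,\dots,u^{(j)},\bar v)\big).\tag{13}$$
It has $m(j+1)+\rho$ rows and $L-2j-2$ columns. The block of $u^{(l)}$ consists of the vectors $(\Delta^{j+1-l}\tilde u)_k$ with $j+1\le k\le L-j-2$. Thus $\Phi_j$ is computed from $U$ and $V$ without differentiation.

A row vector multiplying $\Phi_j$ is written as $(b,\zeta)$, where $b$ is a row of $m$ polynomials of degree at most $j$. The product equals $\Omega_{j+1}(b(\partial)u+\zeta\bar v)$.

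The following theorem is the fundamental lemma for truncated data.

**Theorem 2.** *Suppose that $\Phi_n$ has full row rank. For every system (7) of order $n$, every initial state, and all row vectors $\alpha,\beta$,*
$$\alpha\hat X+\beta\hat U=0\iff \alpha x(t)+\beta u(t)\equiv0 .$$
*Moreover, $u$ is universal for $(n,L)$.*

*Proof.* The implication from right to left is immediate. Put $y=\alpha x+\beta u$ and $a(s)=\det(sI-A)$. Applying $\mathrm{adj}(\partial I-A)$ to the state equation gives
$$a(\partial)y=f:=b(\partial)u+\zeta\bar v,\qquad b(s)=a(s)\big[\alpha(sI-A)^{-1}B+\beta\big],\tag{14}$$
for some row $\zeta$.

Suppose that $\Omega_1(y)=0$. By (4) and Lemma 1(b),
$$y=\dot h,\quad h\in\mathcal Z_{L-1},\qquad g:=Q_ah\in\mathcal Z_{L-n-1},\qquad \partial^{n+1}g=f.\tag{15}$$
Hence $\Omega_{n+1}(f)=0$, so $(b,\zeta)$ is a left null vector of $\Phi_n$.

The rank hypothesis now gives $b=0$ and $\zeta=0$. Then $g=0$ by the uniqueness in (4), and $h=0$ by Lemma 1(b). Thus $y\equiv0$. If $(A,B)$ is controllable, $b=0$ forces $\beta=0$ and $\alpha=0$, which proves (11). ∎

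A converse requires a system whose data lose rank. In discrete time, its poles can be chosen almost freely [8]. Here they are placed at zeros of $G_g$.

**Lemma 2.** *Let $L\ge2n+2$, and let $(b,\zeta)$ be a real left null vector of $\Phi_n$ with $b\ne0$. Write $b(\partial)u+\zeta\bar v=\partial^{n+1}g$ with $g\in\mathcal Z_{L-n-1}$. Suppose that $n$ is even, or that $G_g$ has a real zero $\lambda\ne0$ with $b(\lambda)\ne0$. Then $u$ is not universal for $(n,L)$.*

*Proof.* The zero set of $G_g$ is infinite and closed under conjugation, while $b$ vanishes at finitely many points. One can therefore select $n$ distinct nonzero zeros of $G_g$, closed under conjugation, at which $b\ne0$. For odd $n$, the selection includes $\lambda$. Let $a$ be the real monic polynomial with these roots.

Lemma 1(c) gives a real $h\in\mathcal Z_{L-1}$ with $Q_ah=g$. Then $y=\dot h$ satisfies
$$\Omega_1(y)=0,\qquad a(\partial)y=b(\partial)u+\zeta\bar v .$$
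Realize this differential equation in observer canonical form:
$$\dot x=Ax+Bu+Ev,\qquad y=\alpha x+\beta u .$$
The pair $(\alpha,A)$ is observable, so every solution of the differential equation arises from some initial state. The row $b/a$ has no pole-zero cancellation, so $(A,B)$ is controllable. Finally, $\alpha\hat X+\beta\hat U=\Omega_1(y)=0$ with $\alpha\ne0$. ∎

**Theorem 3.** *Let $n$ be even and $L\ge2n+2$, and suppose that $\Omega_{n+1}(\bar v)$ has full row rank. Then $u$ is universal for $(n,L)$ if and only if $\Phi_n$ has full row rank.*

*Proof.* Sufficiency: This is Theorem 2.

Necessity: By the hypothesis on $\bar v$, a nonzero left null vector of $\Phi_n$ has $b\ne0$. Lemma 2 applies to it. ∎

### C. The minimal number of coefficients

Define
$$L^*=(m+2)(n+1)+\rho-(n\bmod2),\tag{16}$$
and consider the input with components
$$u_j=\dot P_{\kappa_j},\qquad \kappa_j=n+\rho+j(n+1),\qquad j=1,\dots,m.\tag{17}$$

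**Theorem 4.** *Let $n\ge2$, and let Assumption 3 hold. A universal input for $(n,L)$ exists if and only if $L\ge L^*$. The input (17) is universal for every $L\ge L^*$.*

*Proof.* Increasing $L$ only adds columns in (11). It therefore suffices to consider $L=L^*$ and $L=L^*-1$.

Sufficiency: Let $L=L^*$ and use (17). The row of $u_j^{(l)}$ in $\Phi_n$ lists coefficients of an $(n-l)$-fold primitive of $P_{\kappa_j}$. By (2), the first nonzero coefficient with index at least $n+1$ occurs at
$$k=\kappa_j-n+l=\rho+j(n+1)+l .$$
As $j$ and $l$ vary, these indices run exactly once through $n+\rho+1,\dots,\kappa_m$. In particular, the input rows vanish in the first $\rho$ columns. By Assumption 3, every left null vector of $\Phi_n$ has $\zeta=0$.

If $n$ is even, the last column has index $L-n-2=\kappa_m$. The input rows have distinct leading positions, so they are independent. Theorem 2 applies.

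If $n$ is odd, the last column has index $\kappa_m-1$. The row of $u_m^{(n)}$ is then zero, and the other input rows are independent. Put $r=\kappa_m=L-n-1$, and suppose that $\alpha\hat X+\beta\hat U=0$ for a controllable system. Equations (14) and (15) produce a left null vector, so
$$b(s)=[\,0\ \cdots\ 0\ \ cs^n\,],\qquad \zeta=0,\qquad g=cP_r$$
for some constant $c$. Lemma 1(b) gives
$$a(s)\,\frac{G_h(s)}{s^{r+n}}=c\,\frac{G_{P_r}(s)}{s^r}.$$
Both quotients are entire by Lemma 1(a). By (5), the quotient on the right is a nonzero multiple of $\int e^{-st}(1-t^2)^rw\,dt$, so it has no real zero. The polynomial $a$ has odd degree and hence a real root. Therefore $c=0$ and $b=0$. Controllability gives $\alpha=0$ and $\beta=0$.

Necessity: Let $L=L^*-1$, and let $u$ be any input. The matrix $\Phi_n$ has at least $\rho$ columns, so $\Omega_{n+1}(\bar v)$ has full row rank. If $n$ is even, $\Phi_n$ has more rows than columns, and Theorem 3 applies.

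Let $n\ge3$ be odd. The left kernel of $\Phi_n$ has dimension at least two, and each of its nonzero elements has $b\ne0$.

The matrix $\Phi_{n-1}$ has $mn+\rho$ rows and $m(n+1)+\rho$ columns, so its row space is a proper subspace. The entries of $\Omega_n(e^{\lambda t})$ are $\lambda^{-n}\psi_k(-\lambda)$, and the $\psi_k$ are linearly independent entire functions by (5). Hence there is a real $\lambda\notin\sigma(S)\cup\{0\}$ such that
$$\Omega_n(e^{\lambda t})\ \text{ is not in the row space of }\Phi_{n-1}.\tag{18}$$

The signal $g$ of Lemma 2 depends linearly on the null vector. Thus some nonzero real null vector $(b,\zeta)$ has $G_g(\lambda)=0$. If $b(\lambda)\ne0$, Lemma 2 finishes the proof.

Otherwise, write $b=(s-\lambda)b_1$, where $b_1\ne0$ has degree at most $n-1$. Since $\partial-\lambda$ is invertible on $\mathcal S$, one can also write $\zeta\bar v=(\partial-\lambda)\zeta_1\bar v$. Put $f_1=b_1(\partial)u+\zeta_1\bar v$. By Lemma 1(c), $g=g_1-\lambda\mathcal Ig_1$ for some $g_1\in\mathcal Z_{L-n}$. Then
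$$(\partial-\lambda)f_1=\partial^{n+1}g=(\partial-\lambda)\partial^ng_1,$$
so $f_1=\partial^ng_1+ce^{\lambda t}$ for some $c$. By (4), $\Omega_n(f_1)=c\,\Omega_n(e^{\lambda t})$, and (18) forces $c=0$.

Thus $(b_1,\zeta_1)$ is a left null vector of $\Phi_{n-1}$. Since $n-1$ is even, Lemma 2 gives a controllable system of order $n-1$ with rank-deficient data. Append a state with dynamics $\dot x_n=\lambda_0x_n+u_1$, where $\lambda_0$ is real and is not a pole of that system. The enlarged system is controllable by the Hautus test, and it violates (11). ∎

*Remark 3.* Without Assumption 3, sufficiency holds with $2\rho$ in place of $\rho$ in (16) and (17). To see this, let $g\in\mathcal Z_{n+1+2\rho}$ satisfy $\partial^{n+1}g\in\mathcal S$. Then $Q_\chi g\in\mathcal Z_{n+1+\rho}$ and $\partial^{n+1+\rho}Q_\chi g=0$, so $g=0$ by Lemma 1(b). Hence the first $2\rho$ columns of $\Omega_{n+1}(\bar v)$ always have full row rank, which is all that the proof uses.

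*Remark 4.* In discrete time and without an exosignal, the corresponding threshold is $(m+1)(n+1)$ state samples [2], [8]. Covering all continuous-time controllable systems by OPB data thus costs $n+1$ more coefficients for even $n$, and $n$ more for odd $n$.

The set $\Sigma$ uses only $L$ coefficients of the input, although the experimenter may know all of them. The following proposition shows that this knowledge does not lower the threshold for identification.

**Proposition 1.** *Let $n\ge2$ and $L<L^*$, and let Assumption 3 hold. For every input $u$, there are a matrix $E$ and infinitely many controllable pairs $(A,B)$ that produce the same $X$ when driven by $u$ and $v$ from suitable initial states.*

*Proof.* It suffices to take $L=L^*-1$. The proof of Theorem 4 supplies a system constructed by Lemma 2, of order at least two, with $\alpha x+\beta u=\dot h$ and $h\in\mathcal Z_{L-1}$. Its matrix $A$ has a real invariant plane, on which $(\alpha,A)$ is observable.

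By Lemma 1(a), there are infinitely many pairs of distinct nonzero zeros of $G_h$ that are closed under conjugation and avoid the zeros of $b$. For each pair, choose $d$ in the plane so that $A+d\alpha$ has these two eigenvalues there. Apply Lemma 1(c) to each eigencoordinate and take real parts. This gives a solution of
$$\dot\delta=(A+d\alpha)\delta+d\,\dot h$$
with entries in $\mathcal Z_L$. Then $x+\delta$ is a trajectory of $(A+d\alpha,B+d\beta,E)$ with the same $u$, $v$ and $X$.

The transfer function of the new system from $u$ to $\alpha x+\beta u$ is $b(s)/\det(sI-A-d\alpha)$. It has no cancellation, so the new pair is controllable. If a state was appended in Theorem 4, append the same state and use pairs that avoid $\lambda_0$. ∎

### D. The cooperative output regulation

Consider the following conditions on matrices $\theta$ and $M$. They are the design conditions of [4], [7], written for the exact equations (12):
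$$\begin{aligned}
&\hat X\theta=(\hat X\theta)^T>0,\qquad (X^\circ-E\hat V)\theta+\theta^T(X^\circ-E\hat V)^T<0,\\
&(X^\circ-E\hat V)M+E=\hat XMS,\qquad (\hat\Im-F\hat V)M+F=0 .
\end{aligned}\tag{19}$$
The associated gains are
$$K_1=\hat U\theta(\hat X\theta)^{-1},\qquad K_2=(\hat U-K_1\hat X)M.\tag{20}$$

For one particular follower, regulation may be possible without (11). The next theorem shows that this gives no saving in the worst case.

**Theorem 5.** *Under Assumption 1, an input yields informative data for every admissible follower with $n$ states and every initial state if and only if it is universal for $(n,L)$. In that case, (19) is feasible for each such follower, and any solution gives regulating gains (20).*

*Proof.* Sufficiency: Choose $K$ and $Y=Y^T>0$ with $(A+BK)Y+Y(A+BK)^T<0$, and let $(\Pi,\Gamma)$ solve (8). By (11), there are $\theta$ and $M$ with
$$\mathrm{col}(\hat X,\hat U)\,\theta=\mathrm{col}(Y,KY),\qquad \mathrm{col}(\hat X,\hat U)\,M=\mathrm{col}(\Pi,\Gamma).$$
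By (12), they satisfy (19).

Now take any solution of (19) and any system in $\Sigma$. Since $(X^\circ-E\hat V)\theta=(A+BK_1)\hat X\theta$, the matrix $A+BK_1$ is Hurwitz. Also, $\Pi=\hat XM$ and $\Gamma=\hat UM$ solve (8), and $K_2=\Gamma-K_1\Pi$. With $u=K_1x+K_2\eta$ and $\bar x=x-\Pi v$,
$$\dot{\bar x}=(A+BK_1)\bar x+BK_2(\eta-v),\qquad e=(C+DK_1)\bar x+DK_2(\eta-v).\tag{21}$$
Taking $\eta=v$ proves informativity.

Necessity: Suppose that $u$ is not universal. Take a controllable $(A,B)$, a matrix $E$ and a trajectory with $\alpha\hat X+\beta\hat U=0$ and $(\alpha,\beta)\ne0$. An output is constructed for which the data are not informative.

For each $s\in\sigma(S)$, the kernel of $[A-sI\ \ B]$ has dimension $m$. Since $B\ne0$, it contains a vector with a nonzero state part. Hence
$$\det\begin{bmatrix}A-sI&B\\C&D\end{bmatrix}\tag{22}$$
is a nonzero polynomial in $(C,D)$, where $p=m$ and the first row of $D$ is fixed at zero. Choose real $C,D$ of this form so that (22) is nonzero for all $s\in\sigma(S)$. The first row $C_1$ of $C$ is then nonzero, and (8) is solvable for all $E,F$ by the transmission zero condition [1].

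Fix $s\in\sigma(S)$ and an eigenvector $z$ of $S$, taken real if $s$ is real. Choose $F$ as follows.

- *Case 1:* $[\alpha\ \ \beta]=\xi[A-sI\ \ B]$ for some row $\xi$. Take any $F$.
- *Case 2:* There is no such $\xi$. Then $(A-sI)\pi+B\gamma=-Ez$ has a solution with $\alpha\pi+\beta\gamma\ne0$, which can be taken real if $s$ is real. Choose a real $F$ with $Fz=-C\pi-D\gamma$. For nonreal $s$, this is possible because $\mathrm{Re}\,z$ and $\mathrm{Im}\,z$ are independent.

All systems $(A+d\alpha,B+d\beta,C,D)$ satisfy (12). For $d$ in an open dense set $\mathcal O\subset\mathbb R^n$ containing $0$, they are controllable and their determinants (22) are nonzero on $\sigma(S)$. These systems are admissible, and they belong to $\Sigma$ by Theorem 1.

Suppose that $K_1,K_2$ regulate all of them. Then
$$\mathrm{tr}(A+BK_1)+(\alpha+\beta K_1)d<0\qquad\text{for all }d\in\mathcal O,$$
so $\alpha+\beta K_1=0$. All these systems therefore have the same closed-loop matrix $A_K=A+BK_1$.

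In Case 1, this gives $\xi(A_K-sI)=0$ with $\xi\ne0$. That is impossible, because $A_K$ is Hurwitz and $\mathrm{Re}\,s\ge0$.

In Case 2, the exosignal $e^{st}z$ has the state response $e^{st}\pi_d$, where
$$\pi_d=(sI-A_K)^{-1}(BK_2z+Ez+d\,\beta K_2z).$$
Since $\mathrm{Re}\,s\ge0$, the corresponding error must vanish identically. Comparing its first component for $d$ and for $0$ gives
$$C_1(sI-A_K)^{-1}d\;\beta K_2z=0\qquad\text{for all }d\in\mathcal O.$$
Thus $\beta K_2z=0$. For $d=0$, the nonvanishing of (22) gives $\pi_0=\pi$ and $K_1\pi_0+K_2z=\gamma$. Consequently,
$$\alpha\pi+\beta\gamma=(\alpha+\beta K_1)\pi+\beta K_2z=0,$$
which contradicts the choice of $(\pi,\gamma)$. ∎

**Corollary 1.** *Let Assumptions 1–3 hold, with $n_i\ge2$ for every follower. The answer to Problem 2 for follower $i$ is the number $L_i^*$ in (16). If the followers are admissible, Algorithm 1 makes all tracking errors converge exponentially to zero on every graph satisfying Assumption 2.*

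*Proof.* The first claim combines Theorems 4 and 5. By (10), the observer errors $\eta_i-v$ decay exponentially. The second claim then follows from (21). ∎

**Algorithm 1: Exact regulation from truncated data**

1. Apply the input (17) to each follower, from any initial state.
2. Record the first $L_i^*$ coefficients of $x_i,u_i,e_i,v$.
3. Form $X_i^\circ,\hat X_i,\hat U_i,\hat\Im_i,\hat V$ and solve (19).
4. Use (9) with the gains (20) and any $\mu$ satisfying (10).

*Remark 5.* The threshold is a worst case over all admissible followers, including their matrices $E$ and $F$. A particular follower may need fewer coefficients. The recorded coefficients are assumed exact, and no uniform bound on numerical conditioning is claimed.

## V. ILLUSTRATIVE EXAMPLES

The examples are worked out in closed form. The first two use the Chebyshev polynomials $T_k$.

**Example 1.** The simulations in [7] have $n=2$ and $m=1$. In the first one, $v=\tfrac12\mathrm{col}(e^t,e^t)$, and 16 coefficients are used to reach machine precision for four specific followers. Here $\rho=1$, so $L^*=10$, and (17) is
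$$u=\dot T_6=192t^5-192t^3+36t .$$
These ten coefficients give exact regulation for every admissible follower with two states and one input. This includes oscillators of arbitrarily high frequency, whose free responses no polynomial of degree nine approximates.

In the simulation of [7] with truncation noise, $\sigma(S)=\{\pm\mathrm i\}$, so $\mathcal S$ is spanned by $\sin t$ and $\cos t$ for any nonzero $v$. The determinant in Assumption 3 is a nonzero multiple of $J_3(1)J_4(1)\ne0$, where $J_k$ is the Bessel function. Eleven coefficients with $u=\dot T_7$ therefore give zero asymptotic error.

**Example 2.** Keep $u=\dot T_6$, but record only nine coefficients. The value $G_{T_6}(\mathrm i\omega)$ is a nonzero multiple of $J_6(\omega)$. Let $\omega$ be a positive zero of $J_6$, the first being about $9.936$. Lemma 1(c) gives $h\in\mathcal Z_8$ with $\ddot h+\omega^2h=\ddot T_6$. Then $x_1=(u-\dot h)/\omega^2$ satisfies
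$$\ddot x_1+\omega^2x_1=u,\qquad \Omega_1(u)=\omega^2\,\Omega_1(x_1).$$
So this controllable oscillator violates (11). The zeros of $J_6$ play the role of aliasing frequencies, and the tenth coefficient removes all of them at once.

**Example 3.** The choice of basis matters. Let $w$ be the density of $\sum_{j\ge1}2^{-j}\xi_j$, where the $\xi_j$ are independent and uniform on $[-1,1]$. Its Fourier transform is
$$\prod_{j\ge1}\frac{\sin(2^{-j}\omega)}{2^{-j}\omega},$$
which has a zero of order $L$ at $\omega=2^L\pi$. In the OPB of this weight, the first $L$ coefficients of $\cos\omega t$ and $\sin\omega t$ all vanish. For every $L$, some free oscillation is therefore invisible, and the first assertion of Theorem 2 has no analogue for this basis.

## VI. CONCLUSION

This paper has shown that truncating a Chebyshev, Legendre or Gegenbauer expansion need not cause any regulation error. For noise-free data, a nondegenerate exosignal and admissible followers of order $n\ge2$, the worst-case number of coefficients is exactly $(m+2)(n+1)+\rho-(n\bmod2)$, and an explicit polynomial input attains it. Open questions include the description of all universal inputs for odd $n$, and the number of coefficients needed under measurement noise.
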